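# The Price of Polynomial Time in Learning Linear Polytree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples an efficient algorithm needs to recover the Markov equivalence class of a Gaussian linear polytree model. We measure difficulty by the margin $\gamma$, the Kullback–Leibler divergence to the nearest polytree model in another class. Order $1/\gamma$ samples are needed to rule out these alternatives. We give a polynomial-time algorithm that recovers the class of every model with $p$ nodes and in-degree at most $d$ from $O(d(d+1/\gamma)\log p)$ samples. It needs no further condition on edge correlations, noise variances or out-degrees. For $\gamma\le 1/d$, the bound is $O(d\log p/\gamma)$. Assuming the planted clique conjecture, we then show that the factor $d$ is necessary, up to subpolynomial factors, when $d=p^\alpha$ with $\alpha<1/2$ and $\gamma$ is inverse polynomial. The hard models are stars with known skeleton, known coefficients and equal noise variances, on which exhaustive search needs only $O(\log p/\gamma)$ samples. Orienting a polytree thus has a statistical–computational gap, which can be nearly quadratic.

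## 1 Introduction

Polytrees are the standard example of directed graphical models whose structure can be learned efficiently. Rebane and Pearl (1987) recover the skeleton with the algorithm of Chow and Liu (1968) and orient it by testing pairs of neighbors. The NP-hardness results for structure learning concern general graphs (Chickering et al., 2004) or data that need not come from a polytree (Dasgupta, 1999; see also Harviainen et al., 2026).

The finite-sample theory supports this picture. Let $\rho_{\min}$ and $\rho_{\max}$ be the extreme absolute edge correlations. For $\rho_{\max}$ bounded away from one, Lou, Hu and Li (2021) recover the skeleton from $O(\rho_{\min}^{-2}\log p)$ samples and the equivalence class from $O(\rho_{\min}^{-4}\log p)$ samples, and they prove matching minimax lower bounds. Wang et al. (2024) and Gao et al. (2025) obtain the minimax rate $c^{-2}\log p$ under $c$-strong tree-faithfulness, again by an efficient method. Choo et al. (2024) learn discrete polytrees of bounded in-degree in KL divergence when the skeleton is known.

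Our starting point is a remark of Lou, Hu and Li. If a node has $d$ parents and $\rho_{\min}\asymp d^{-1/2}$, their conditions become $d\log p$ for the skeleton and $d^2\log p$ for the orientation. Their lower bound for orientation uses only two parents, so it does not explain the second factor of $d$. Indeed, it is more informative to test a neighbor against all the parents jointly than against one of them. The obstacle is that the parents must be found first. We show that this obstacle is computational, and we determine its cost.

Let $\mathcal P(p,d,\gamma)$ be the class of Gaussian polytree models with $p$ nodes, in-degree at most $d$, and margin at least $\gamma$, where $\gamma\le1/d$. Our results are as follows.

- A polynomial-time algorithm recovers the equivalence class throughout $\mathcal P(p,d,\gamma)$ from $O(d\log p/\gamma)$ samples (Theorem 3.7). The class contains models with arbitrarily weak edges, nearly identical variables and nearly deterministic equations.
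- Under the planted clique conjecture, no polynomial-time algorithm succeeds with $(d/\gamma)^{1-\varepsilon}$ samples when $d$ and $1/\gamma$ are powers of $p$ and $d\ll\sqrt p$ (Theorem 4.3). The proof uses a family on which $O(\log p/\gamma)$ samples suffice statistically.

To our knowledge, this is the first statistical–computational gap for orienting a correctly specified Gaussian polytree.

Several ingredients come from earlier work. Greedy regression without condition number bounds was used for undirected models by Kelner et al. (2020). Assembling a model from the components left by a separator follows Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007). The use of covered edges follows Chickering (1995).

Our lower bound passes through sparse principal component analysis with a negative spike. The positive-spike problem was connected to planted clique by Berthet and Rigollet (2013); see Bresler and Harbuzova (2025) for later reductions. Negative spikes were connected to sparse regression by Buhai et al. (2024) and Kelner et al. (2024). Brennan and Bresler (2020) proved hardness for negative spikes of sparsity $o(n^{1/6})$ from a bipartite variant of planted clique. We need sparsity up to $n^{1/2-o(1)}$, and give a different reduction that reaches this range.

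Section 2 introduces the model, the margin and the algorithm. Section 3 proves the sufficient condition on the sample size, and Section 4 proves the computational lower bound. Section 5 discusses what remains open.

## 2 Linear Polytree Models and Learning

### 2.1 Linear Polytree Models

A polytree $T$ is a directed graph whose skeleton is a tree. Its vertex set $V$ has $p\ge3$ elements. A Gaussian linear polytree model $P$ is given by
$$X_j=\sum_{i\in Pa(j)}\beta_{ij}X_i+\epsilon_j,\qquad j\in V,$$
with nonzero coefficients and independent noises $\epsilon_j\sim N(0,\omega_j)$, $\omega_j>0$. We observe $n$ independent copies of $X$. The margin and the algorithm below are scale invariant, so until Section 4 we assume unit variances.

Deleting a node $j$ splits the skeleton into the *branches at $j$*. Each contains one neighbor of $j$, and is accordingly a *parent branch* or a *child branch*. Write $\rho_{ij}$ for the correlations. The structural equations give three facts, which we use throughout.

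- The parent branches at $j$ and the noise $\epsilon_j$ are mutually independent.
- On a child branch at $j$ we have $X_z=\rho_{jz}X_j+\xi_z$, where the $\xi_z$ are jointly independent of all variables outside the branch. Here $\rho_{jz}=0$ unless $z$ is a descendant of $j$.
- The noise $\epsilon_j$ is independent of all variables other than $X_j$ and its descendants.

In particular, $\beta_{ij}=\rho_{ij}$ and $\omega_j=1-\theta_j$, where $\theta_j=\sum_{i\in Pa(j)}\rho_{ij}^2$.

Let $\sigma^2(x\mid S)$ be the conditional variance of $X_x$ given $X_S$. For $x\notin S\cup W$, the multiple partial correlation $r(x;W\mid S)\ge0$ is defined by
$$1-r(x;W\mid S)^2=\frac{\sigma^2(x\mid S\cup W)}{\sigma^2(x\mid S)}.$$
We omit braces around singletons. Hats denote the same quantities computed from the sample second-moment matrix.

### 2.2 Markov Equivalence and the Margin

Two polytrees are Markov equivalent exactly when they share their skeleton and their v-structures $i\to k\leftarrow j$ (Verma and Pearl, 1991). The equivalence class of $T$ is represented by its completed partially directed acyclic graph (CPDAG), denoted $C_T$.

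For a polytree $T'$ with parent sets $Pa'$, the minimum of $\mathrm{KL}(P\|Q)$ over Gaussian laws $Q$ Markov to $T'$ is attained by regressing each node on its parents. It equals
$$D(T')=\frac12\sum_{j\in V}\log\frac{\sigma^2(j\mid Pa'(j))}{\omega_j}.\tag{2.1}$$

**Definition 1.** The *margin* of $P$ is $\gamma(P)=\min\{D(T'):T'\text{ a polytree},\ C_{T'}\ne C_T\}$.

**Proposition 2.1.** *Suppose an estimator returns $C_T$ with probability at least $3/4$ under $P$, and with probability at most $1/4$ under every Gaussian polytree model with another CPDAG. Then $n\ge1/(2\gamma(P))$.*

*Proof.* For each such alternative $Q$, Pinsker's inequality gives $1/2\le\sqrt{n\,\mathrm{KL}(P\|Q)/2}$. Take the infimum over $Q$. ∎

**Remark 1.** The margin can be large even when some edge is invisible to the pairwise and single-conditioning tests of earlier methods. Let $X_1,X_2,X_3,e$ be independent standard normals, and let
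$$X_4=\sqrt{1/2-s^2}\,(X_1+X_2)+sX_3+se.$$
Both $\rho_{\min}$ and the tree-faithfulness constant are at most $s$. As $s\to0$, the quantity (2.1) stays bounded only if one of the nodes $1,2,4$ has the other two among its parents. Checking these cases gives $\gamma(P)\to\frac12\log2$. The earlier sample size bounds therefore diverge, while ours stays bounded. On other models the earlier bounds can be smaller than ours.

### 2.3 Polytree Learning

The algorithm receives the data and an upper bound $d\ge1$ on the in-degree. It uses the tolerances
$$\eta=100\sqrt{d\log p/n},\qquad \tau=\eta/\sqrt d.$$

#### 2.3.1 Listing Candidate Parent Sets

For each node $j$ we guess its strongest parent $u$ and discard the nodes correlated with $u$. A local search then handles large $\theta_j$, and a screening rule handles small $\theta_j$.

**Algorithm 1.** For each $j$, start with $\mathcal L_j=\{\emptyset\}$. For each $u\ne j$, put $Z=\{z\notin\{j,u\}:|\hat\rho_{uz}|\le\tau\}$. Add the following two sets to $\mathcal L_j$, omitting any with more than $d$ elements.

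*Search.* Start with $B=\{u\}$. Repeatedly perform a swap if one is available, and otherwise an addition. Stop when neither is available, when $|B|>d$, or after $p$ steps. The first set is the final $B$.

- *Swap.* Take $k\in B\setminus u$ and $z\in Z\setminus B$, and put $B'=(B\setminus k)\cup z$. Replace $B$ by $B'$ if $|\hat\rho_{kz}|>3\tau$ and $\hat r(j;z\mid B)>\hat r(j;k\mid B')+2\eta$.
- *Addition.* Insert $z\in Z\setminus B$ if $\hat r(j;z\mid B)>5\eta$.

*Screening.* The second set consists of $u$ and all $z\in Z$ that satisfy the following for every $k\notin\{j,z\}$:

- (S1) $|\hat\rho_{jz}|>20\eta$;
- (S2) $|\hat\rho_{jk}|\ge|\hat\rho_{jz}\hat\rho_{zk}|-3\tau$;
- (S3) if $|\hat\rho_{jk}|\le0.6$, then $\hat r(j;z\mid k)>\eta$;
- (S4) if $|\hat\rho_{jk}|>0.6$, then $\hat r(z;k\mid j)\le\eta$.

#### 2.3.2 Assembling the Polytree

Each candidate parent set determines a proposed division of the other nodes into branches. We look for proposals that fit together.

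**Algorithm 2.**

1. For each $i$, form a graph $G_i$ on $V\setminus i$. Join $y$ and $z$ if $\hat r(z;y\mid(B\setminus y)\cup i)>\eta$ for some $B\in\mathcal L_z$ containing $y$. Let $C_i(z)$ be the component of $z$ in $G_i$, and let $R_i(z)=V\setminus C_i(z)$.

2. Call a pair $(j,B)$ with $B\in\mathcal L_j$ *admissible* if it satisfies two conditions.

   (A1) The sets $R_x(j)$, $x\in B$, are disjoint, and the rest of $V\setminus j$ is a union of components of $G_j$. We call the sets $R_x(j)$ the *in-cells* of the pair, and these remaining components its *out-cells*.

   (A2) For all $x\in B$, $k\in R_x(j)$, $A'\in\mathcal L_j$ and $F'\in\mathcal L_k$,
   $$\hat r(k;J\mid K)\le\eta\quad\text{and}\quad \hat r(j;K\cup k\mid J\cup x)\le\eta.$$
   Here $K$ is the part of $(A'\cup F')\setminus k$ in $R_x(j)$, and $J$ is its part in the other in-cells.

3. A *partner* for an in-cell $R_x(j)$ of $(j,B)$ is an admissible pair $(x,B')$ that has $C_x(j)$ as an out-cell. A partner for an out-cell $C$ is an admissible pair $(k,B')$ with $k\in C$ and $j\in B'$. In both cases, the complement of the cell is a cell of the partner. Repeatedly delete any pair that has a cell with no surviving partner.

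4. Choose a surviving pair. For each of its cells, choose a surviving partner and draw the corresponding edge $x\to j$ or $j\to k$. Continue from that partner with all its cells except the complement of the cell just treated. Return the CPDAG of the resulting graph $\widehat T$.

Since $|\mathcal L_j|\le2p$, the two algorithms evaluate $O(p^5)$ partial correlations, each on at most $2d+3$ variables. Their running time is polynomial in $n$ and $p$, with an exponent independent of $d$.

## 3 Main Results for Polytree Learning

Throughout this section, $T$ has in-degree at most $d$, and
$$\gamma=\min\{\gamma(P),1/d\},\qquad n\ge10^8\,d\log p/\gamma.\tag{3.1}$$
Thus $\tau\le\eta\le\sqrt\gamma/100$. Equivalent polytrees represent the same $P$ and obey the same in-degree bound. Every lemma therefore applies to each member of the true equivalence class.

### 3.1 Preliminaries

**Lemma 3.1.** *On an event $\mathcal E$ of probability at least $1-p^{-3}$, all correlations satisfy $|\hat\rho_{ij}-\rho_{ij}|\le\tau$, and all multiple partial correlations on at most $2d+3$ variables satisfy $|\hat r-r|\le\eta$.*

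*Proof.* The singular values of an $n\times m$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt m+t)$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Take $t^2=2(m+5)\log p$ and a union bound over sets of $m$ variables. With probability at least $1-2p^{-5}$, every linear combination of at most $m$ variables then has sample second moment within a factor $1\pm s_m$ of its variance, where $s_m=3(\sqrt m+t)/\sqrt n$. We use $m=2$ and $m=2d+3$, for which $4s_2\le\tau$ and $4s_{2d+3}\le\eta$.

Residual variances given $X_S$ are minima of such quadratic forms, so they obey the same relative bounds. By polarization, the cosine between two residuals changes by at most $2s_m/(1-s_m)\le4s_m$. A correlation is one such cosine, and $r(x;W\mid S)$ is a maximum of such cosines. ∎

The next lemma contains all that we use about the margin.

**Lemma 3.2.**

*(i) Let $i\to j$ be an edge, and let $z\ne i$ lie in the branch at $j$ containing $i$. Then*
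$$\rho_{ij}^2(1-\rho_{iz}^2)\ge2\gamma\omega_j.$$
*Moreover, every edge $i\to j$ satisfies $\rho_{ij}^2\ge2\gamma\omega_j$.*

*(ii) Let $j\to k$ be an edge, and put $A=Pa(j)$ and $F=Pa(k)\setminus j$. Suppose $A\cup F\neq\emptyset$. Then every partition of $A\cup F$ into possibly empty sets $J,K$ satisfies*
$$\big(1-r(k;J\mid K)^2\big)\big(1-r(j;K\mid J\cup k)^2\big)\le e^{-2\gamma}.\tag{3.2}$$
*Moreover,*
$$\frac{1+\rho_{jk}^2(\theta_k-\rho_{jk}^2)/\omega_k}{1-\rho_{jk}^2\theta_j}\ge e^{2\gamma}.\tag{3.3}$$

*Proof.* (i) Replacing $i\to j$ by $z\to j$ changes the skeleton and raises the residual variance at $j$ by $\rho_{ij}^2(1-\rho_{iz}^2)$. Apply (2.1) and $\log(1+t)\le t$. For the second bound, delete $i\to j$ and reconnect the two sides through a different pair of nodes. Deletion raises the residual variance at $j$ by $\rho_{ij}^2$, and reconnection raises none.

(ii) Define $T'$ by $Pa'(k)=K$ and $Pa'(j)=J\cup k$, leaving the other parent sets unchanged. This is a polytree. Its skeleton differs from that of $T$ unless $J=A$ and $K=F$, and in that case a v-structure is created or destroyed. Hence $D(T')\ge\gamma$.

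Factoring the conditional covariance determinant of $(X_j,X_k)$ given $X_{A\cup F}$ in both orders gives
$$\omega_j\omega_k=\sigma^2(k\mid J\cup K)\,\sigma^2(j\mid J\cup K\cup k).$$
So the left side of (3.2) equals $e^{-2D(T')}$. For (3.3), take $J=A$ and $K=F$, and substitute
$$\sigma^2(k\mid F)=\omega_k+\rho_{jk}^2,\qquad \sigma^2(j\mid A\cup k)=\frac{\omega_j(1-\rho_{jk}^2)}{1-\rho_{jk}^2\theta_j}$$
into (2.1). ∎

### 3.2 Recovery of Candidate Parent Sets

**Lemma 3.3.** *On $\mathcal E$, we have $Pa(j)\in\mathcal L_j$ for every $j$.*

*Proof.* Assume $Pa(j)\ne\emptyset$, and consider the run in which $u$ is a parent maximizing $|\rho_{uj}|$. All other parents lie in $Z$. If $z\in Z$ lies in a child branch at $j$, then $|\rho_{uj}\rho_{jz}|=|\rho_{uz}|\le2\tau$. Since $\theta_j\le d\rho_{uj}^2$, such a node satisfies
$$\theta_j\rho_{jz}^2\le4\eta^2.\tag{3.4}$$

**Case 1: $\theta_j\ge1/4$.** We claim that the search maintains the following invariant. The set $B$ lies in the parent branches at $j$ and has at most one node in each. If $k\in B$ lies in the branch of the parent $i$, then $|\rho_{ik}|>4\eta$.

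Put $g_i=\rho_{ij}^2(1-\rho_{ik}^2)$ if the branch of $i$ contains a node $k\in B$, and $g_i=\rho_{ij}^2$ otherwise. Under the invariant,
$$v:=\sigma^2(j\mid B)=\omega_j+\sum_{i\in Pa(j)}g_i.$$

Consider a swap of $k$ for $z$. It requires $|\rho_{kz}|>2\tau$. A node in another parent branch has $\rho_{kz}=0$. A node of $Z$ in a child branch has $|\rho_{kz}|\le|\rho_{uj}\rho_{jz}|\le2\tau$. So $z$ lies in the branch of $k$. The swap also requires $r(j;z\mid B)>r(j;k\mid B')$. Since $B\cup z=B'\cup k$, this means $\sigma^2(j\mid B')<v$, that is, $|\rho_{iz}|>|\rho_{ik}|$. The invariant is preserved.

Suppose now that no swap is available. If $k\in B$ lies in the branch of a parent $i\ne k$, then
$$|\hat\rho_{ki}|>3\tau,\qquad r(j;i\mid B)^2=g_i/v,\qquad r(j;k\mid(B\setminus k)\cup i)=0.$$
As swapping $k$ for $i$ is unavailable, $g_i\le16\eta^2v$. This also holds when $k=i$. Hence $r(j;z\mid B)\le\sqrt{g_i/v}\le4\eta$ for every $z$ in a branch that meets $B$. For $z\in Z$ in a child branch, (3.4) gives
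$$r(j;z\mid B)^2=\frac{\rho_{jz}^2v}{\rho_{jz}^2v+1-\rho_{jz}^2}\le\rho_{jz}^2\le16\eta^2.$$
An added node $z$ has $r(j;z\mid B)>4\eta$, so it lies in a parent branch that does not meet $B$. If $i$ is the parent in that branch, then $16\eta^2<\rho_{ij}^2\rho_{iz}^2/v\le\rho_{iz}^2$. The invariant is again preserved.

Within a branch, swaps strictly increase $|\rho_{ik}|$, so no node enters $B$ twice. Also $|B|\le d$. The search therefore ends because no move is available. At that point $g_i\le36\eta^2v$ for every parent $i$. Since $36d\eta^2<1/2$, summing gives $v\le2\omega_j$. Thus $g_i\le72\eta^2\omega_j<2\gamma\omega_j$, and Lemma 3.2(i) forces $i\in B$. So $B=Pa(j)$.

**Case 2: $\theta_j<1/4$.** Here $2\gamma\omega_j\ge\gamma$. We first check that every parent $z\ne u$ passes the screening.

Condition (S1) follows from $\rho_{jz}^2\ge\gamma$. For (S2), we have $|\rho_{jk}|\ge|\rho_{jz}\rho_{zk}|$ whether $k$ lies in the branch of $z$, another parent branch or a child branch. In these three cases, $r(j;z\mid k)^2$ is at least
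$$\rho_{jz}^2(1-\rho_{zk}^2),\qquad \rho_{jz}^2,\qquad \rho_{jz}^2(1-\rho_{jk}^2),$$
respectively. When $|\hat\rho_{jk}|\le0.6$, Lemma 3.2(i) shows that each is at least $\gamma/2$, which gives (S3). When $|\hat\rho_{jk}|>0.6$, we have $\rho_{jk}^2>\theta_j$. Then $k$ lies in a child branch and $r(z;k\mid j)=0$, which gives (S4).

Now suppose that a non-parent $z\in Z$ passes. It cannot lie in the branch of a parent $i$, since (S3) would fail for $k=i$. By (S1), $|\rho_{jz}|>19\eta$, so $z$ is a descendant of $j$. Let $k$ be its parent on the directed path from $j$, and put $s=\theta_z-\rho_{kz}^2$.

Any other parent $w$ of $z$ has $\rho_{jw}=0$, so (S2) gives $|\rho_{jz}\rho_{zw}|\le6\tau$. Summing the squares yields
$$\rho_{jz}^2s\le36\eta^2,\qquad\text{and hence}\quad s<0.1.\tag{3.5}$$
If $k\ne j$, then $r(j;z\mid k)=0$, and (S3) forces $|\hat\rho_{jk}|>0.6$. Thus $|\rho_{jk}|\ge1/2$ whether or not $k=j$. By (3.4) and $\theta_j\ge\gamma$,
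$$\rho_{kz}^2\le4\rho_{jz}^2\le16\eta^2/\gamma<0.1.$$
It follows that $\omega_z\ge1/2$.

If $k\ne j$, Lemma 3.2(i) gives $r(z;k\mid j)^2\ge\rho_{kz}^2(1-\rho_{jk}^2)\ge\gamma$, contradicting (S4). If $k=j$, apply (3.3) to the edge $j\to z$. By (3.4) and (3.5), its left side is at most $(1+72\eta^2)/(1-4\eta^2)<e^{2\gamma}$, again a contradiction. So the screening returns $Pa(j)$. ∎

### 3.3 CPDAG Recovery

**Lemma 3.4.** *On $\mathcal E$, the following hold.*

*(i) If $y\to z$ is an edge of $T$, and $i\notin\{y,z\}$ is not a descendant of $z$, then $y$ and $z$ are adjacent in $G_i$.*

*(ii) Every child branch at $i$ is a component of $G_i$.*

*Proof.* (i) By Lemma 3.3, Algorithm 2 tries the conditioning set $S=(Pa(z)\setminus y)\cup i$. Put $v=\sigma^2(y\mid S)$. If $i$ lies in the branch at $z$ containing $y$, then $v=1-\rho_{yi}^2$, and otherwise $v=1$. The noise $\epsilon_z$ is independent of $X_{S\cup y}$, so Lemma 3.2(i) gives
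$$r(z;y\mid S)^2=\frac{\rho_{yz}^2v}{\rho_{yz}^2v+\omega_z}\ge\frac{2\gamma}{1+2\gamma}>4\eta^2.$$

(ii) No node of a child branch at $i$ has $i$ as a descendant, so the branch is connected in $G_i$ by (i). Given $X_i$, the branch is independent of the remaining variables, and this persists after conditioning on further coordinates. So no edge of $G_i$ leaves the branch. ∎

Call a polytree *consistent* if each node with its parent set is an admissible pair, and if for each edge $x\to j$ the branch at $x$ containing $j$ is $C_x(j)$.

**Lemma 3.5.** *On $\mathcal E$, the polytree $T$ is consistent, and Algorithm 2 constructs a consistent polytree.*

*Proof.* By Lemma 3.4(ii), the in-cells and out-cells of $(j,Pa(j))$ are the parent and child branches at $j$, and (A1) holds. Both population quantities in (A2) vanish, because the parent branches and $\epsilon_j$ are independent. So $T$ is consistent. Its pairs supply partners for one another, so none of them is deleted.

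In step 4, the node of a partner lies in the cell being treated, and its other cells partition the rest of that cell. By induction on the size of the cell, every node is used exactly once. The result is a tree in which the two sides of each edge are a cell and its complement. The parent sets are those of the chosen pairs, so the tree is consistent. ∎

The conditions for consistency involve only small sets of variables, and one might fear that their errors accumulate over the tree. The next lemma shows that any error would be witnessed by changing just two parent sets.

**Lemma 3.6.** *On $\mathcal E$, every consistent polytree $\widehat T$ is equivalent to $T$.*

*Proof.* Choose the member $T$ of the true class that shares the most directed edges with $\widehat T$, and suppose $T\ne\widehat T$. Let $\Pi(v)$ be the union of the parent branches of $\widehat T$ at $v$. Consistency implies:

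$(*)$ Every component of $G_v$ is either a child branch of $\widehat T$ at $v$ or a subset of $\Pi(v)$.

Let $j$ be the first node, in a topological order of $T$, whose parent sets in the two polytrees differ. Put $A=Pa(j)$, where $Pa$ always refers to $T$.

*Step 1: $\Pi(j)$ contains $A$ and some child branch $C$ of $T$ at $j$.*

Each $a\in A$ has the same parents in both polytrees, and hence, by consistency, the same parent branches. By $(*)$, $C_a(j)$ is also a child branch of $\widehat T$ at $a$. So exactly one edge of $\widehat T$ joins $R_a(j)$ to its complement, and it has the form $a\to j_a$.

The sets $R_a(j)$ are the parent branches of $T$ at $j$, and we have just shown that no edge of $\widehat T$ enters any of them. Therefore either $j_a=j$, or $j_a$ lies in a child branch $C$ of $T$ at $j$. In the second case, $C$ is a component of $G_j$. It is not a branch of $\widehat T$ at $j$, because of the edge $a\to j_a$. Thus $(*)$ gives $C\subset\Pi(j)$, and the neighbor $a$ of $j_a$ lies in $\Pi(j)$ as well.

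This proves the claim unless $j_a=j$ for all $a\in A$. In that case $j$ has an additional parent in $\widehat T$. This parent lies outside the sets $R_a(j)$, hence in a child branch $C$ of $T$ at $j$. Again $(*)$ gives $C\subset\Pi(j)$.

*Step 2: the edge from $j$ into $C$ is reversible.*

Let $k$ be the child of $j$ in $C$, and put $F=Pa(k)\setminus j\subset C$. By Step 1, $A\cup F\cup k\subset\Pi(j)$. Let $x$ be the parent of $j$ in $\widehat T$ with $k\in R_x(j)$. If $x\ne k$, then $j$ and $k$ lie in different components of $G_x$. So by Lemma 3.4(i), either $x=k$ or $x$ is a descendant of $k$ in $T$.

Apply (A2) to $j$ and its parent set in $\widehat T$, with $A'=Pa(j)$ and $F'=Pa(k)$. The resulting sets $J,K$ partition $A\cup F$, and
$$r(k;J\mid K)\le2\eta,\qquad r(j;K\cup k\mid J\cup x)\le2\eta.$$
Given $X_k$, the variable $X_x$ is independent of $X_{A\cup F\cup j}$. Consequently
$$1-r(j;K\mid J\cup k)^2=\frac{\sigma^2(j\mid J\cup K\cup k)}{\sigma^2(j\mid J\cup k)}\ge\frac{\sigma^2(j\mid J\cup K\cup k\cup x)}{\sigma^2(j\mid J\cup x)}\ge1-4\eta^2.$$
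Since $(1-4\eta^2)^2>e^{-2\gamma}$, inequality (3.2) fails. Hence $A=F=\emptyset$, and reversing $j\to k$ gives a polytree $T_1$ equivalent to $T$.

*Step 3: the reversal brings $T$ closer to $\widehat T$.*

If $x\ne k$, then $x$ lies on the side of $k$, so it is not a descendant of $j$ in $T_1$. Lemma 3.4(i), applied to $T_1$, then makes $j$ and $k$ adjacent in $G_x$, which is false. So $x=k$, and $k\to j$ is an edge of $\widehat T$. Then $T_1$ shares more directed edges with $\widehat T$ than $T$ does, a contradiction. ∎

**Theorem 3.7.** *Let $P$ be any Gaussian linear polytree model with in-degree at most $d$. Algorithms 1 and 2 run in polynomial time and return $C_T$ with probability at least $1-p^{-3}$, provided that*
$$n\ge10^8\,d\left(d+\frac1{\gamma(P)}\right)\log p.$$

*Proof.* The condition implies (3.1). Combine Lemmas 3.1, 3.5 and 3.6. ∎

**Remark 2.** Summing Lemma 3.2(i) over a node with $d$ parents gives $d\gamma(P)\le1/(2\min_j\omega_j)$; the proof of that lemma applies with $\gamma(P)$ in place of $\gamma$. So if $d$ is the true maximum in-degree, the term $d^2\log p$ matters only for nearly deterministic models. Whenever $d\gamma(P)=O(1)$, Theorem 3.7 is within a factor $O(d\log p)$ of Proposition 2.1 for that individual model. We have not optimized the constant.

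## 4 Computational Lower Bounds on the Sample Size

### 4.1 A Family of Stars

Label the nodes $0,1,\dots,p-1$. Fix $2\le d\le p-2$ and $\beta>0$ with $d\beta^2\le1/2$. For a $d$-subset $S$ of $\{1,\dots,p-1\}$, let $P_S$ be the model
$$X_i=\epsilon_i\ \ (i\in S),\qquad X_0=\beta\sum_{i\in S}X_i+\epsilon_0,\qquad X_i=\beta X_0+\epsilon_i\ \ (i\notin S\cup0).$$
Here $\epsilon_0$ has variance $1-d\beta^2$, and the other noises have variance one. Only the directions of the edges are unknown, and recovering the CPDAG amounts to recovering $S$. Dividing $X_0$ by $\sqrt{1-d\beta^2}$ makes all noise variances equal, as in Peters and Bühlmann (2014).

Put $W_i=X_i-\beta X_0$ for $i\ge1$. Computing covariances shows that $P_S$ is equivalently described by
$$X_0\sim N(0,1),\qquad W\sim N(0,\,I-\beta^2\mathbf 1_S\mathbf 1_S^\top),\qquad X_0\text{ independent of }W.\tag{4.1}$$
Conditioning on the hub thus produces a negative spike supported on its parents.

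**Proposition 4.1.** *We have $d\beta^4/4\le\gamma(P_S)\le d\beta^4$. Maximum likelihood over all $d$-subsets recovers $S$ with probability at least $1-p^{-3}$ if $n\ge60\log p/(d\beta^4)$.*

*Proof.* Reversing the edge to one child gives $D(T')\le-\frac12\log(1-d\beta^4)\le d\beta^4$.

For the lower bound, suppose $T'$ implies that $X_i$ is independent of $X_U$ given $X_{U'}$. Then $D(T')$ is at least the corresponding conditional mutual information under $P_S$, which is at least $r(i;U\mid U')^2/2$. There are three cases.

- Some leaf $i$ is not adjacent to $0$ in $T'$. Then $T'$ makes $X_i$ and $X_0$ independent, either marginally or given one node $k$. The squared correlation in question is at least $\beta^2(1-\beta^2)/(1+\beta^2)\ge d\beta^4$.
- $T'$ is a star with hub $0$, and some $i\in S$ is a child. By (4.1),
$$r(i;S\setminus i\mid0)^2=\frac{(d-1)\beta^4}{(1-\beta^2)(1-(d-1)\beta^2)}\ge\frac{d\beta^4}2.$$
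- $T'$ is a star with hub $0$, whose parents include $S$ and some $i\notin S$. Then $r(i;S\mid\emptyset)^2=d\beta^4/(1+\beta^2)\ge d\beta^4/2$.

For the last claim, let $\theta=d\beta^2$, $s=|S'\setminus S|$ and $c=1-s/d$. Under $S$ and $S'$, the covariance matrices of $W$ both have determinant $1-\theta$. Their average has determinant $1-\theta+\theta^2(1-c^2)/4$. Since $1-c^2\ge s/d$, the Hellinger affinity of $P_S$ and $P_{S'}$ is
$$\left(1+\frac{\theta^2(1-c^2)}{4(1-\theta)}\right)^{-1/2}\le e^{-sd\beta^4/10}.$$
By Markov's inequality, its $n$th power bounds the probability that $S'$ has likelihood at least that of $S$. There are at most $p^{2s}$ such sets, so the error probability is at most $\sum_{s\ge1}p^{-4s}\le p^{-3}$. ∎

### 4.2 Reduction from Planted Clique

In the planted clique problem, a clique on a uniformly random set of $k$ vertices is added to the random graph $G(N,1/2)$. We use the search form of the usual conjecture, which is implied by the testing form.

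**Conjecture 1.** *Fix $\delta>0$ and a sequence of pairs $(N,k)$ with $N\to\infty$ and $N^\delta\le k\le N^{1/2-\delta}$. No randomized polynomial-time algorithm finds the planted clique with probability at least $1/2$ along this sequence.*

As is customary, algorithms are given the numerical parameters of the problem, and may use real arithmetic and draw Gaussian and uniform variables.

**Lemma 4.2.** *Let $2\le d\le N$, $m=4N\le p-1$, $d\beta^2\le1/2$, and*
$$\beta^4(n+m)\log m\le2^{-12}.\tag{4.2}$$
*Given a graph on $N$ vertices with a planted $d$-clique, one can construct in randomized polynomial time a data matrix and an injection of the vertices into $\{1,\dots,p-1\}$ with the following property. If $S$ is the image of the clique, then the joint law of $S$ and the data is within total variation $O(d/\sqrt N)$ of a law under which, given $S$, the data are $n$ independent samples from $P_S$.*

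*Proof.* The first two steps are standard (Ma and Wu, 2015; Brennan et al., 2018, 2019). The third uses the planted matrix as a linear map acting on fresh Gaussian samples. It restores isotropic noise by adding a complementary Gaussian, a device also used by Brennan and Bresler (2020).

*Step 1: filling the diagonal.* Draw a uniformly random subset $U$ of $\{1,\dots,m\}$. Except with probability $e^{-N/2}$, it has at least $N$ elements. Inject the vertices into $U$ uniformly at random. Form a symmetric binary $m\times m$ matrix with diagonal $\mathbf 1_U$. Off the diagonal, use the adjacency matrix on the image of the injection and fair coins elsewhere.

Compare this with the ideal law in which $S$ is uniform, the entries on $S\times S$ are one, and the other entries on and above the diagonal are fair coins. The two laws agree given the number of ones on the diagonal. That number is $\mathrm{Bin}(m,1/2)$ under our law and $d+\mathrm{Bin}(m-d,1/2)$ under the ideal law. A unit shift changes $\mathrm{Bin}(m-d,1/2)$ in total variation by its largest atom, which is at most $(m-d)^{-1/2}$. So the error of this step is $O(d/\sqrt N)$.

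*Step 2: making the entries Gaussian.* Define
$$a=\frac{1-\sqrt{1-2d\beta^2}}d,\qquad L=2(\sqrt n+\sqrt m),\qquad\mu=\sqrt2\,aL.$$
Then $a-da^2/2=\beta^2$ and $a\le2\beta^2$. By (4.2), $\mu\le1/(8\sqrt{\log m})$.

Let $\varphi$ be the standard normal density. Let $f_1$ be the density of $N(\mu,1)$ conditioned to be at most $\mu+\sqrt{6\log m}$. The bound on $\mu$ gives $f_1\le2\varphi$, so $f_0=2\varphi-f_1$ is a density. Both can be sampled by rejection with a bounded expected number of trials.

Replace each bit $b$ on or above the diagonal by a draw $M_{ij}$ from $f_b$. A fair coin becomes exactly $N(0,1)$. An entry on $S\times S$ becomes $N(\mu,1)$ up to total variation $m^{-3}$. With fresh standard normals $g_{ij}$, set $Y_{ij}=(M_{ij}+g_{ij})/\sqrt2$ for $i\le j$, and $Y_{ji}=(M_{ij}-g_{ij})/\sqrt2$ for $i<j$. Up to a further error $d^2m^{-3}$,
$$Y=aL\,\mathbf 1_S\mathbf 1_S^\top+\Xi,$$
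where $\Xi$ has independent standard normal entries.

*Step 3: producing the negative spike.* Draw an $n\times m$ standard Gaussian matrix $G$. Except with probability $2e^{-m/2}$, we have $\|G\|\le L$. Given such a $G$, draw $H$ with independent $N(0,I_n-GG^\top/L^2)$ columns, and set
$$\mathbf W=\frac{G-GY/L+H}{\sqrt2}=\frac{G(I-a\mathbf 1_S\mathbf 1_S^\top)+(H-G\Xi/L)}{\sqrt2}.$$
Given $G$ and $S$, the matrix $H-G\Xi/L$ has independent standard normal entries. Up to the exceptional probability, it may therefore be replaced by a standard Gaussian matrix independent of $G$ and $S$. Given $S$, the rows of $\mathbf W$ are then independent centered Gaussians with covariance
$$\tfrac12\big[(I-a\mathbf 1_S\mathbf 1_S^\top)^2+I\big]=I-\beta^2\mathbf 1_S\mathbf 1_S^\top.$$

*Step 4: adding the hub.* Append $p-1-m$ independent standard normal columns. For each row $W$, draw $X_0\sim N(0,1)$ and put $X_i=W_i+\beta X_0$. By (4.1), the rows are samples from $P_S$. ∎

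### 4.3 The Statistical–Computational Gap

**Theorem 4.3.** *Fix $0<\alpha<1/2$, $\kappa\ge\alpha$ and $\varepsilon>0$. Let $d=\lfloor p^\alpha\rfloor$ and $\gamma=p^{-\kappa}$.*

*(i) A polynomial-time algorithm recovers the CPDAG throughout $\mathcal P(p,d,\gamma)$, with probability at least $1-p^{-3}$, from $O(d\log p/\gamma)$ samples.*

*(ii) Under Conjecture 1, no polynomial-time algorithm does so for all large $p$, even with probability $2/3$, from $n\le(d/\gamma)^{1-\varepsilon}$ samples.*

*(iii) If $\kappa>\alpha$, then (ii) already holds on the family $\{P_S\}\subset\mathcal P(p,d,\gamma)$ with $\beta^4=4\gamma/d$. On this family, exhaustive search succeeds with $\lceil15\log p/\gamma\rceil$ samples.*

*Proof.* Part (i) follows from Theorem 3.7, since $d\le1/\gamma$.

Suppose $\kappa>\alpha$. Then $d\beta^2=2\sqrt{d\gamma}\to0$, and Proposition 4.1 gives the inclusion and the last claim of (iii). Choose $\xi$ with $2\alpha<\xi<\min\{1,\alpha+\kappa\}$, and let $N=\lfloor p^\xi\rfloor$. Since $\beta^{-4}\asymp p^{\alpha+\kappa}$, all hypotheses of Lemma 4.2 hold for large $p$. The pair $(N,d)$ lies in the range of Conjecture 1, and $p$ and $n$ are polynomial in $N$.

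Run a supposed learning algorithm on the output of Lemma 4.2, and pull the parents of node $0$ back through the injection. This finds the clique with probability at least $2/3-o(1)$, contradicting the conjecture.

If $\kappa=\alpha$, choose $0<\alpha'<\alpha$ with $\alpha'+\kappa>(\alpha+\kappa)(1-\varepsilon)$. Apply the preceding case to the subclass with in-degree at most $\lfloor p^{\alpha'}\rfloor$. ∎

**Remark 3.** Take $\beta=d^{-1/2-t}$ for a small $t>0$, so that $\rho_{\min}\asymp\beta$. Exhaustive search orients the star from $O(d^{1+4t}\log p)$ samples, while efficient algorithms need $d^{2+4t-o(1)}$ under the conjecture. The condition $n\gtrsim\rho_{\min}^{-4}\log p$ of Lou, Hu and Li (2021) is thus statistically wasteful by a factor $d$ on this family. Among efficient algorithms, it is optimal up to subpolynomial factors.

**Remark 4.** Deciding the direction of a single edge is just as hard. Suppose an algorithm decides whether $X_1$ is a cause or an effect of $X_0$ with probability $2/3$ under every $P_S$. Relabeling the leaves and taking majority votes over $O(\log p)$ batches recovers $S$. So the lower bound in Theorem 4.3(iii) applies to this task as well.

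## 5 Discussions

We have determined the sample complexity of learning Gaussian polytrees in polynomial time, in terms of the margin and the in-degree. In the range of Theorem 4.3 it is $(d/\gamma)^{1+o(1)}$. The upper bound is unconditional, and the lower bound rests on the planted clique conjecture. On the hard models the skeleton is known, so the whole gap comes from separating causes from effects.

Two regimes remain open. When $d\gg\sqrt p$, the parents of a node form a large fraction of its neighbors, and spectral methods may reduce the factor $d$. When $\gamma(P)\gg1/d$, some equation is nearly deterministic, and we do not know whether the term $d^2\log p$ is necessary. It would also be useful to have an algorithm that adapts to an unknown in-degree.

## References

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

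Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*. arXiv:2005.08099.

Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Brennan, M., Bresler, G., and Huleihel, W. (2019). Universality of computational lower bounds for submatrix detection. *COLT*.

Bresler, G. and Harbuzova, A. (2025). Computational equivalence of spiked covariance and spiked Wigner models via Gram-Schmidt perturbation. arXiv:2503.02802.

Buhai, R.-D., Ding, J., and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.

Chechetka, A. and Guestrin, C. (2007). Efficient principled learning of thin junction trees. *NIPS*.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.

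Chickering, D. M., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330.

Choo, D., Yang, J. Q., Bhattacharyya, A., and Canonne, C. L. (2024). Learning bounded-degree polytrees with known skeleton. *ALT*. arXiv:2310.06333.

Chow, C. and Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3):462–467.

Dasgupta, S. (1999). Learning polytrees. *UAI*.

Gao, M., Wang, Y., and Aragam, B. (2025). Optimal structure learning and conditional independence testing. arXiv:2507.05689.

Harviainen, J., Sommer, F., and Sorge, M. (2026). Exact and approximate algorithms for polytree learning. arXiv:2605.03622.

Kelner, J., Koehler, F., Meka, R., and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*.

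Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

Lou, X., Hu, Y., and Li, X. (2021). Learning linear polytree structural equation models. arXiv:2107.10955.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43(3):1089–1116.

Narasimhan, M. and Bilmes, J. (2004). PAC-learning bounded tree-width graphical models. *UAI*.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101(1):219–228.

Rebane, G. and Pearl, J. (1987). The recovery of causal poly-trees from statistical data. *UAI*.

Verma, T. and Pearl, J. (1991). Equivalence and synthesis of causal models. UCLA Computer Science Department.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, pages 210–268.

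Wang, Y., Gao, M., Tai, W. M., Aragam, B., and Bhattacharyya, A. (2024). Optimal estimation of Gaussian (poly)trees. *AISTATS*. arXiv:2402.06380.
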